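\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Lang}{\mathrm{Lang}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ovf}{\mathord{!}}
\newcommand{\blank}{\square}

\title{Language Preservation in Parametric Timed Automata:\\
A Short Undecidability Proof with Two Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The language preservation problem asks whether a parametric timed automaton
(PTA) has, besides a given parameter valuation, a second one with the same
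untimed language. Andr\'e, Lime and Markey proved it undecidable with one
parameter, for discrete or continuous time and integer or rational valuations,
by simulating a counter machine with four parametric clocks. We give a short
proof of this theorem in which the clocks simulate nothing: they only count
letters. It uses a nondeterministic PTA with two clocks, one of them
parametric. Small variations show the undecidability of trace preservation with
three clocks and no diagonal constraints, of both problems for L/U-PTA with two
parameters, and of robust language preservation (over continuous time, with a
rational parameter).
\end{abstract}

\section{Introduction}

\paragraph{Timed Automata.}
A timed automaton~\cite{AD94} is a finite automaton whose edges test and reset
clocks. Its untimed language records the order in which actions may occur, and
this order depends on the constants in the tests. A designer who wishes to tune
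these constants therefore needs to know whether they can be changed at all
without changing the language.

\paragraph{Parametric Timed Automata.}
In a parametric timed automaton (PTA)~\cite{AHV93} some constants are left as
parameters, and the question above becomes the \emph{language preservation
problem}. Andr\'e, Lime and Markey~\cite[Theorem~3.1]{ALM20},
extending~\cite{AM15}, proved that it is undecidable with a single parameter.
Andr\'e and Lin~\cite{AL18} adapted the proof to event-recording automata.

These proofs follow the usual route for PTA (see the survey~\cite{And19}),
which is to run a two-counter machine on the clocks. Two clocks hold the
counters modulo the parameter, a third serves as a reference, and a fourth
counts the steps. One must then verify that the gadgets for increments,
decrements and zero tests maintain the encoding, in whichever order the clocks
wrap around. For reachability, Bene\v{s}, Bezd\v{e}k, Larsen and
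Srba~\cite{BBLS15} carry out such a simulation with three clocks and one
parameter. Tan and Wang~\cite{TW26} recently obtained undecidability of
reachability with two clocks, using two parameters and an encoding of
Diophantine equations. With integer parameters and only one parametric clock,
reachability and safety are decidable~\cite{AHV93,BBLS15}.

\paragraph{Our Contributions.}
We prove the theorem of~\cite{ALM20} without storing any data in clocks.
Equality of languages is a statement about \emph{all} words, so the computation
of a machine can be written in the word, and the automaton only has to find one
mistake in it. If the configurations of a Turing machine are written in rows of
a fixed width, a mistake is found by comparing letters one row apart. We let the
parameter be that width. One clock makes each letter last one time unit, and the
other measures the distance between the compared letters. There are no
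arithmetic gadgets and no step counter, and one argument covers discrete and
continuous time and integer and rational valuations. The only result used is the
undecidability of the halting problem.

The construction also answers two questions from the conclusion of~\cite{ALM20}.
The first is whether three parametric clocks suffice for undecidability with
integer parameters: one suffices, for languages as well as for traces. The
second is whether trace preservation is undecidable with a bounded number of
clocks and no diagonal constraints: it is, with three clocks.\footnote{A proof
with boundedly many clocks is announced in~\cite[Section~3.2]{And19}, but the
later article~\cite{ALM20} lists the question as open.}

The ingredients have earlier sources. Recognizing faulty computations by
comparing letters at a fixed distance is the method of Meyer and
Stockmeyer~\cite{MS72} for regular expressions with squaring. Faulty
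computations also underlie the undecidability of universality for \emph{timed}
languages in dense time~\cite{AD94}, and of universality for some initial value
in one-counter nets~\cite{ABHT20}. Reducing from boundedness through an overflow
appears in~\cite{BBLS15}. The special edge for the reference value~$0$ comes
from~\cite{AM15,ALM20}, and the choice of a universal reference language
from~\cite{AL18}. What we add is the observation that the distance in the
Meyer--Stockmeyer method can be a timing parameter, and that this replaces the
whole simulation.

\paragraph{Outline.}
Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:undec} proves the
main theorem (Section~\ref{sec:lang}) and then its trace and robust variants.
Section~\ref{sec:sub} treats one-clock PTA and L/U-PTA, and
Section~\ref{sec:concl} sums up.

\section{Definitions}\label{sec:def}

We use the model and the problems of~\cite{ALM20}.

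\subsection{Syntax of Parametric Timed Automata}

A \emph{constraint} is a conjunction of comparisons $x\bowtie c$,
$x\bowtie p+c$ and $p\bowtie c$, where $x$ is a clock, $p$ a parameter,
$c\in\mathbb Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. In particular, we allow no
\emph{diagonal} constraints, which test the difference of two clocks.

\begin{definition}
A \emph{PTA} consists of finite sets of letters, locations, clocks, parameters
and edges, and an initial location. An edge has a source and a target location,
a letter, a constraint called its \emph{guard}, and a set of clocks to reset. A
clock is \emph{parametric} if some constraint compares it with a parameter.
\end{definition}

Locations may also carry \emph{invariants}, which are constraints that must hold
while the automaton is there. None of our constructions uses them.

\subsection{Semantics of Parametric Timed Automata}

A \emph{valuation}~$v$ gives each parameter a nonnegative value, which is an
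integer or a rational according to the setting. Substituting these values in a
PTA~$\A$ gives a timed automaton~$\A[v]$. With one parameter, we identify $v$
with its value.

A configuration consists of a location and a value for each clock. Initially all
clocks are~$0$. In a transition, all clocks advance by a common delay, then an
edge whose guard holds is taken and its resets are applied. Delays range over
$\mathbb R_{\ge0}$ in \emph{continuous time} and over $\mathbb N$ in
\emph{discrete time}. A \emph{run} is a maximal sequence of transitions from the
initial configuration: it is infinite, or it ends in a configuration with no
transition. Time is not required to diverge. The \emph{untimed language}
$\Lang(\A[v])$ is the set of letter sequences of runs. The \emph{trace} of a run
is its sequence of locations and letters.

\subsection{Problems}

\begin{definition}
The input is a PTA~$\A$ and a reference valuation~$v$. The \emph{language
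preservation problem} is to decide whether $\Lang(\A[v'])=\Lang(\A[v])$ for some
$v'\ne v$. The \emph{trace preservation problem} is the same question for sets
of traces. In the \emph{robust} versions, the equality must hold for every
valuation on the segment from $v$ to~$v'$.
\end{definition}

\section{Undecidability of the Preservation Problems}\label{sec:undec}

\subsection{Undecidability of Language Preservation}\label{sec:lang}

\begin{theorem}\label{thm:lang}
Language preservation is undecidable for PTA with one parameter, whether time is
discrete or continuous, and whether the parameter is integer- or
rational-valued. This holds already for nondeterministic PTA with two clocks, of
which only one is parametric.
\end{theorem}

\begin{proof}
Let $\M$ be a deterministic Turing machine with tape cells $1,2,\dots$, all
initially holding the blank~$\blank$. Its head starts on cell~$1$ in state $q_0$
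and never moves to the left of that cell. A halting configuration is repeated
forever. Call $\M$ \emph{bounded} if its head visits finitely many cells.
Boundedness is undecidable, for otherwise we could decide halting: an unbounded
machine does not halt, and a bounded one can be run until a configuration
repeats. We reduce boundedness to language preservation.

\medskip\noindent\emph{The computation as a word.}
Let $\Gamma$ consist of the tape symbols, the pairs (state, tape symbol), which
describe the cell under the head, and a separator~$\#$. Let
$\Sigma=\Gamma\cup\{\ovf\}$, where the new letter $\ovf$ signals an overflow.

Fix $m\ge1$. \emph{Row}~$t$ is the letter $\#$ followed by the contents of cells
$1,\dots,m$ after $t$ steps. Concatenate rows $0,1,2,\dots$; if the head ever
leaves these cells, stop with the first row that does not contain it, and
replace the last letter of that row by~$\ovf$. Write the result as
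$h_{-1}h_0h_1\cdots$. It starts with $h_{-1}=\#$ and $h_0=s$, where
$s=(q_0,\blank)$, and we call the rest $H_m=h_1h_2\cdots$. So $H_m$ is either an
infinite word over~$\Gamma$ or a finite word ending in~$\ovf$, and
\[
  \M\text{ is bounded}\iff H_m\text{ is infinite for some }m\ge1 .
\]

The next content of a cell depends only on that cell and its two neighbours, and
a neighbour matters only if it carries the head. Let $f(a,b,c)$ be the next
content of a cell holding $b$ between $a$ and~$c$, where $\#$ counts as a
neighbour without the head. We make two exceptions: $f(a,\#,c)=\#$, and
$f(a,b,\#)=\ovf$ if $b$ carries a head about to move right. On the remaining
triples with several heads, $f$ is arbitrary. The map
$f\colon\Gamma^3\to\Sigma$ is computable from~$\M$ and does not depend on~$m$.
Rows have length $m+1$, so at every position $k$ of~$H_m$,
\begin{equation}\tag{$*$}\label{eq:rec}
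  h_k=\begin{cases}
    \blank & \text{if } k<m,\\
    \# & \text{if } k=m,\\
    f(h_{k-m-2},\,h_{k-m-1},\,h_{k-m}) & \text{if } k>m.
  \end{cases}
\end{equation}

\medskip\noindent\emph{The automaton.}
The PTA~$\A$ looks for a violation of~\eqref{eq:rec}. It has alphabet~$\Sigma$,
clocks $x,y$ and parameter~$p$. Its locations are the pairs $[a,b]$, which
remember the last two letters, the predictions $\langle d\rangle$, and~$\err$.
The initial location is $[\#,s]$. The edges are listed below, with $a,b,c$
ranging over $\Gamma$ and $d,e$ over~$\Sigma$. In addition to what is shown,
\emph{every edge tests $x=1$ and resets~$x$}.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & source & letter & guard & reset & target\\
\midrule
(1) & $[a,b]$ & $c$ & & & $[b,c]$\\
(2) & $[a,b]$ & $c$ & & $y$ & $\langle f(a,b,c)\rangle$\\
(3) & $\langle d\rangle$ & $c$ & & & $\langle d\rangle$\\
\midrule
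(4) & $[a,b]$ & $e\ne\blank$ & $y<p$ & & $\err$\\
(5) & $[a,b]$ & $e\ne\#$ & $p\le y<p+1$ & & $\err$\\
(6) & $\langle d\rangle$ & $e\ne d$ & $p\le y<p+1$ & & $\err$\\
\midrule
(7) & $[a,b]$ & $e$ & $p=0$ & & $\err$\\
(8) & $\err$ & $e$ & & & $\err$\\
\bottomrule
\end{tabular}
\end{center}
The $k$-th letter is always read at time~$k$, so discrete and continuous time
give the same runs. All runs are infinite, since one of (1), (3), (8) is always
available after a delay of~$1$. By (7) and~(8), $\Lang(\A[0])=\Sigma^\omega$.

\begin{lemma}\label{lem:main}
Let $r>0$ and $m=\lceil r\rceil$. Then $\Lang(\A[r])=\Sigma^\omega$ if and only
if $H_m$ is infinite.
\end{lemma}

\begin{proof}
Let $w=w_1w_2\cdots$ be a word over~$\Sigma$, and put $w_{-1}=\#$, $w_0=s$. As
long as only~(1) has been used, $y=k$ when $w_k$ is read. Taking (2) on $w_j$
leads to $\langle f(w_{j-2},w_{j-1},w_j)\rangle$, and from then on $y=k-j$ when
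$w_k$ is read. For an integer~$y$, the guard $y<r$ means $y<m$, and
$r\le y<r+1$ means $y=m$. So (4), (5) and~(6) test the three cases
of~\eqref{eq:rec}, while (7) is disabled. Hence
\begin{center}
$\A[r]$ can first enter $\err$ on reading $w_k$ $\iff$
$w_1\cdots w_{k-1}\in\Gamma^*$ and $w$ violates \eqref{eq:rec} at~$k$.
\end{center}

Suppose $H_m$ is infinite. It is then a word over~$\Gamma$, and is read
using~(1). Any other $w\in\Sigma^\omega$ violates \eqref{eq:rec} at the first
position where it differs from~$H_m$, because the right-hand side
of~\eqref{eq:rec} involves only earlier letters. The automaton enters $\err$
there and reads the rest using~(8).

Suppose $H_m$ is finite. It satisfies~\eqref{eq:rec}, so $\err$ cannot be
entered while reading it. But its last letter~$\ovf$ occurs only on edges
into~$\err$. So no word of the language begins with~$H_m$.
\end{proof}

If $\M$ is bounded, the lemma gives a positive integer~$r$ with
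$\Lang(\A[r])=\Lang(\A[0])$. If $\M$ is unbounded, it shows that no $r>0$,
integer or not, has this property. So $(\A,0)$ is a positive instance exactly
when $\M$ is bounded, in all four settings.
\end{proof}

\begin{remark}
The term $p+1$ and the test $p=0$ can be avoided, so that clocks are compared
only with constants and with $p$ itself, as in~\cite{AHV93,BBLS15}. Replace
$p\le y<p+1$ by $y=p$, and the whole guard of~(7) by $y=0\wedge y=p$. Integer
valuations keep their languages, and the others can only lose words, so the last
paragraph of the proof is unchanged.
\end{remark}

\subsection{Undecidability of Trace Preservation}\label{sec:trace}

\begin{theorem}\label{thm:trace}
Trace preservation is undecidable for PTA with one parameter, one location, no
diagonal constraints, and three clocks of which only one is parametric. Time may
be discrete or continuous, and the parameter integer- or rational-valued.
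\end{theorem}

As in~\cite{ALM20}, we pass to an automaton with a single location, where traces
and words carry the same information. Since the edges of~$\A$ are taken at
regular times, one extra clock can hold the control state as its offset
from~$x$, a familiar device for timed automata.

\begin{proof}
Number the individual edges of $\A$ as $1,\dots,K-1$. Let $\A_K$ be $\A$ with
$x=1$ replaced by $x=K$, and $p+1$ by $p+K$. Each letter now lasts $K$ time
units, so Lemma~\ref{lem:main} holds for $\A_K$ with $m=\lceil r/K\rceil$. Thus
$(\A_K,0)$ is a positive instance of language preservation exactly when $\M$ is
bounded.

Say that edge $j$ \emph{follows} edge~$i$ if it starts where $i$ ends, and that
it follows~$0$ if it starts in the initial location. Let $g_j$ be the guard of
edge $j$ in~$\A_K$, with $x=K$ removed and $y$ replaced by $y+j$; moving $j$ to
the other side of each comparison makes this a constraint. The one-location
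PTA~$\B$ has clocks $x,y,z$ and two kinds of loops:
\begin{itemize}
\item whenever $j$ follows~$i$, a \emph{choice} loop with the letter of
edge~$j$ and guard $x=K-j\wedge z=K-j+i\wedge g_j$, which resets~$z$;
\item for every edge~$j$, a \emph{completion} loop with a new letter~$\bullet$
and guard $x=K\wedge z=j$, which resets the same clocks as edge~$j$.
\end{itemize}

Consider a configuration with $x=0$ and $z=i\in\{0,\dots,K-1\}$, such as the
initial one. Delays preserve $z-x=i$, so the only possible loops are choices of
an edge~$j$ that follows~$i$. Such a choice happens after $K-j$ time units, and
$g_j$ holds then exactly when the guard of edge~$j$ would hold after $K$ time
units. After the choice, $z-x=j-K<0$. So the only possible loop is the
completion of~$j$, and it is enabled $j$ time units later. It leaves $x=0$ and
$z=j$, and gives $y$ the value it has in~$\A_K$ after edge~$j$.

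By induction, $\Lang(\B[r])$ is obtained from $\Lang(\A_K[r])$ by inserting
$\bullet$ after every letter. Since $\B$ has one location, $\B[r]$ and $\B[0]$
have the same traces exactly when $\Lang(\A_K[r])=\Lang(\A_K[0])$.
\end{proof}

\subsection{Undecidability of Robust Language Preservation}

\begin{theorem}\label{thm:robust}
Over continuous time, robust language preservation is undecidable for PTA with
two clocks and one rational-valued parameter, even if the parameter is
restricted to $[0,1]$.
\end{theorem}

\begin{proof}
Exchange the roles of $1$ and $p$ in~$\A$: replace $x=1$ by $x=p$, the guard
$y<p$ by $y<1$, and $p\le y<p+1$ by $1\le y<p+1$. All runs are still infinite,
and the value~$0$ still gives $\Sigma^\omega$. Under a value $r>0$ each letter
lasts $r$ time units, so Lemma~\ref{lem:main} holds with $m=\lceil 1/r\rceil$.
If $\M$ stays within $n$ cells, every $r\in[0,1/n]$ therefore gives
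$\Sigma^\omega$. If $\M$ is unbounded, no $r>0$ does.
\end{proof}

\section{Results for Subclasses of PTA}\label{sec:sub}

\subsection{Decidability for 1-Clock PTA}

Over continuous time, the two clocks of Theorem~\ref{thm:lang} cannot be reduced
to one. Decidability for deterministic one-clock PTA is proved in~\cite{ALM20}.
As our automata are nondeterministic, we record the general case, which follows
from a standard ordering argument.

\begin{proposition}\label{prop:one}
Over continuous time, language preservation is decidable for PTA with one clock,
with integer- or rational-valued parameters.
\end{proposition}

\begin{proof}
Consider $0$ and the terms $c$, $p$ and $p+c$ that occur in guards and
invariants. Two valuations have the same \emph{type} if each pair of these terms
compares in the same way under both. In that case, some increasing bijection of
$\mathbb R_{\ge0}$ sends the value of each nonnegative term under the first
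valuation to its value under the second. Applied to the clock, it preserves
constraints, resets and the order of time. So the two valuations give the same
untimed language.

There are finitely many types, each defined by linear equalities and
inequalities. For each type we can decide whether it contains a valuation other
than the reference one, and compute one if so. It remains to compare the untimed
languages of finitely many timed automata with rational constants. These are the
languages of maximal paths of their finite region graphs~\cite{AD94}, so their
equality is decidable.
\end{proof}

\subsection{Undecidability for L/U-PTA}

In an L/U-PTA~\cite{HRSV02}, every parameter bounds clocks only from below or
only from above. Following~\cite{ALM20}, we split $p$ in two and let an extra
letter reveal a gap between the two halves. Here one loop is enough for this.

\begin{theorem}\label{thm:lu}
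For L/U-PTA with one lower-bound and one upper-bound parameter, language
preservation is undecidable with two clocks, and trace preservation with three.
Time may be discrete or continuous, and the parameters integer- or
rational-valued.
\end{theorem}

\begin{proof}
In $\A_K$ (with $K=1$ for~$\A$), replace the test $p=0$ of~(7) by
$y=K\wedge y\ge p+K$. This is unsatisfiable for $p>0$ and holds at the first
letter for $p=0$, so no language changes. Let $\cC$ be the resulting version
of~$\A$ (for languages) or of~$\B$ (for traces). Then $p$ occurs in $\cC$ only in
comparisons $y\ge p+c$ and $y<p+c$, and the tests on~$x$ force integer delays.
Moreover, $\Lang(\cC[0])$ consists of infinite words and contains every
$\Lang(\cC[r])$.

Obtain $\cC'$ by writing $p_l$ for $p$ in the comparisons $y\ge p+c$, writing
$p_u$ for $p$ in the comparisons $y<p+c$, and adding to the initial location a
loop with a new letter and guard $p_l\le y<p_u$. Take $(p_l,p_u)=(0,0)$ as
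reference. Under a valuation $(r,r)$ the new loop is disabled and $\cC'$ behaves
as~$\cC[r]$. So the instance is positive if $\M$ is bounded.

Conversely, suppose $\Lang(\cC'[l,u])=\Lang(\cC[0])$ with $(l,u)\ne(0,0)$. Then
all runs of $\cC'[l,u]$ are infinite and avoid the new loop. In particular, that
loop is not enabled after an initial delay of~$\lceil l\rceil$, so
$u\le\lceil l\rceil$. It follows that $l>0$, and that $y<u+c$ implies $y<l+c$
for integer~$y$. So every run of $\cC'[l,u]$ is a run of~$\cC[l]$. Hence
$\Lang(\cC[l])=\Lang(\cC[0])$, and $\M$ is bounded. In the case of~$\B$, the
automaton $\cC'$ still has one location, so the same holds for traces.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:concl}

Language preservation is undecidable because a parameter can fix the distance
between two letters of a word. Table~\ref{tab:summary} lists the resources used
by our reductions.

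\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Preservation problem & Clocks & Parametric clocks & Parameters & Theorem\\
\midrule
Language & 2 & 1 & 1 & \ref{thm:lang}\\
Trace & 3 & 1 & 1 & \ref{thm:trace}\\
Robust language & 2 & 2 & 1 & \ref{thm:robust}\\
Language, L/U-PTA & 2 & 1 & 2 & \ref{thm:lu}\\
Trace, L/U-PTA & 3 & 1 & 2 & \ref{thm:lu}\\
\bottomrule
\end{tabular}
\caption{Undecidable cases. The robust result is for continuous time and a
rational parameter; the others hold in all four settings.}
\label{tab:summary}
\end{table}

\paragraph{Future Works.}
We have not revisited the results of~\cite{ALM20} on bounded time, on robust
trace preservation, or on the robust problems for L/U-PTA. Our alphabet depends
on the machine, whereas the four-clock construction of~\cite{ALM20} uses a single
letter, and one may ask how few clocks suffice under that extra restriction. We
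also leave aside whether the third clock in Theorem~\ref{thm:trace} can be saved.

\end{document}
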